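# A Necessary and Sufficient Condition for the Linear Convergence of ε-DCA to D-stationary Points in Structured Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization, over a convex set, of a convex function minus the maximum of $m$ smooth convex functions. Dong and Tao proved that the ε-DCA of Pang et al. converges linearly to a d(irectional)-stationary point under an error bound, a separation of isocost surfaces and a local linear regularity condition. We replace these assumptions, and their later piecewise relaxations, by one condition on the objective. It is a Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$, tested only on proximal subgradients of a fixed curvature. Imposed for every curvature, this condition is equivalent to uniform local linear convergence for every DC decomposition. It is strictly weaker than KL exponent $1/2$ even for polynomial data, and it can hold where every ordinary KL inequality fails. It also gives almost sure linear convergence with one subproblem per iteration. Finally, under a global Polyak–Łojasiewicz inequality with condition number $\kappa$, the optimal number of subproblems for DCA-type methods to reach relative accuracy $\delta$ is $\Theta(m\kappa\ln(1/\delta))$.

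**Keywords** Difference-of-convex programming · Directional stationarity · Linear convergence · Kurdyka–Łojasiewicz inequality · Lower complexity bound

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

Many estimation problems with nonconvex penalties are difference-of-convex (DC) programs in which both components are nonsmooth and the subtracted one is a finite maximum [1]. The classical DC algorithm (DCA) [2] finds critical points of such programs, and a critical point may still admit a descent direction. Pang, Razaviyayn and Alvarado [3] designed a variant, now called ε-DCA, whose accumulation points admit none; that is, they are *d-stationary*. It solves one convex subproblem for each nearly active piece of the maximum.

Dong and Tao [4] proved the linear convergence of this method under three assumptions. Two are the error bound and the isocost separation of Luo and Tseng [5], adapted to each piece. The third is a regularity condition on the intersections of stationary sets with dominance regions. Tao and Li [6] dispensed with the third, using piecewise forms of the first two. Recently, Le Thi, Huynh and Pham Dinh [7] obtained convergence of the whole sequence when every piece satisfies a Łojasiewicz inequality. These are all sufficient conditions, and they concern the individual pieces.

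Our purpose is to determine which property of the objective itself governs linear convergence. The answer is a Kurdyka–Łojasiewicz (KL) inequality required only where a paraboloid of prescribed curvature supports the objective from below. We call it the *level KL property*. If it holds at one accumulation point, at a large enough level, the whole sequence converges, and the convergence is linear when the exponent is $1/2$ (Theorem 4.1). Conversely, if ε-DCA converges linearly for every decomposition, uniformly near a point, then the property holds there with exponent $1/2$ at every level (Theorem 4.2). In our setting the hypotheses of [4,6,7] imply the ordinary KL property of the objective, which is strictly stronger than the level KL property.

We also examine the number of subproblems. A randomized method with one subproblem per iteration converges linearly, almost surely, under the same kind of condition (Theorem 5.1). When the objective satisfies a global Polyak–Łojasiewicz inequality, we prove upper and lower bounds on the number of subproblems that agree up to an absolute constant (Theorem 5.2).

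Section 2 fixes the setting and reviews earlier results. Section 3 introduces the level KL property and proves the technical lemmas. Section 4 contains the convergence theorem and its converse, and Section 5 treats the number of subproblems. Section 6 compares our assumption with the earlier ones, and Section 7 concludes.

## 2 Setting, Terminology and Related Works

The problem under study is

$$\min_{x\in X}\ F(x):=H(x)-G(x),\qquad G(x):=\max_{1\le i\le m}g_i(x). \tag{1}$$

The *pieces* are $F_i:=H-g_i$, so that $F=\min_iF_i$. We keep the standing hypotheses of [4] throughout.

**Assumption 1** *There are constants $\sigma,L>0$ for which the following hold.*

*(a) The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex.*

*(b) The functions $H,g_1,\dots,g_m$ are proper, closed, $\sigma$-strongly convex, and finite on an open set containing $X$.*

*(c) Each $g_i$ is continuously differentiable at the points of $X$, and $\nabla g_i$ is $L$-Lipschitz on $X$.*

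*(d) The sets $X_\zeta:=\{x\in X:F(x)\le\zeta\}$ are bounded, and $F_{\inf}:=\inf_XF>-\infty$.*

Thus $F$ is continuous on $X$ and each $X_\zeta$ is compact. A representation (1) of $F$ with these properties is called an *admissible decomposition*. Adding $t\|\cdot\|^2/2$, $t>0$, to $H$ and to every $g_i$ gives another one, with constants $(\sigma+t,L+t)$.

For $x\in X$ and $\varepsilon\in\,]0,+\infty]$, put $\mathcal M(x):=\{i:g_i(x)=G(x)\}$ and $\mathcal M_\varepsilon(x):=\{i:g_i(x)\ge G(x)-\varepsilon\}$. Define

$$S_i(y;x):=H(y)-g_i(x)-\nabla g_i(x)^\top(y-x),\qquad T^{(i)}(x):=\operatorname*{argmin}_{y\in X}S_i(y;x),$$

and $Q(y,x):=F(y)+\frac\sigma2\|y-x\|^2$. The method of [3], in the form used in [4], is the following.

> **Algorithm 1** (ε-DCA)
>
> Choose $x^0\in X$ and $\varepsilon\in\,]0,+\infty]$. For $k=0,1,2,\dots$:
> 1. Compute $T^{(i)}(x^k)$ for all $i\in\mathcal M_\varepsilon(x^k)$.
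> 2. Let $x^{k+1}$ be one of these points with the least value of $Q(\cdot,x^k)$.

We write $x^+$ for any point that one iteration can produce from $x$.

A point $\bar x\in X$ is *d-stationary* if $F'(\bar x;y-\bar x)\ge0$ for all $y\in X$. Equivalently, $T^{(i)}(\bar x)=\bar x$ for all $i\in\mathcal M(\bar x)$. It is *$A_\varepsilon$-stationary* if

$$F(\bar x)\le S_i(y;\bar x),\qquad\forall y\in X,\ i\in\mathcal M_\varepsilon(\bar x); \tag{2}$$

see [4, Proposition 5.1] and the equivalent notion in [8]. Since $S_i(\bar x;\bar x)=F(\bar x)$ for $i\in\mathcal M(\bar x)$, condition (2) implies d-stationarity.

One line of earlier work rests on error bounds. Let $\Omega^{(i)}:=\{x\in X:T^{(i)}(x)=x\}$ and $\mathcal D^{(i)}:=\{x\in X:i\in\mathcal M(x)\}$. For each $i$ with $\Omega^{(i)}\cap\mathcal D^{(i)}\ne\emptyset$, Dong and Tao assume the following.

- **(A)** On each level set, $\operatorname{dist}(x,\Omega^{(i)})$ is at most a constant times $\|x-T^{(i)}(x)\|$, for all $x\in\mathcal D^{(i)}$ at which this residual is small.
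- **(B)** Points of $\Omega^{(i)}\cap\mathcal D^{(i)}$ with different objective values are at least a fixed positive distance apart.
- **(C)** For $x\in\mathcal D^{(i)}$ near an $A_{\varepsilon'}$-stationary point, $0<\varepsilon'<\varepsilon$, the distance $\operatorname{dist}(x,\Omega^{(i)}\cap\mathcal D^{(i)})$ is at most a constant times $\operatorname{dist}(x,\Omega^{(i)})$.

They conclude that $\{x^k\}$ and $\{F(x^k)\}$ converge R-linearly [4, Theorem 5.3]. Condition (C) is the one removed in [6].

A second line rests on the KL property. Let $\partial F$ be the limiting subdifferential of $F+\iota_X$, where $\iota_X$ is the indicator function of $X$. Once a reference point $\bar x\in X$ is fixed, we write

$$r(x):=F(x)-F(\bar x).$$

A *desingularizing function* is a continuous concave $\varphi:[0,\eta[\,\to\mathbb R$ with $\varphi(0)=0$ that is $C^1$, with $\varphi'>0$, on $]0,\eta[$. The function $F$ has the *KL property* at $\bar x$ if, for some such $\varphi$ and some neighborhood $U$ of $\bar x$,

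$$\varphi'(r(x))\,\|v\|\ge1\qquad\text{whenever }x\in X\cap U,\ \ 0<r(x)<\eta,\ \ v\in\partial F(x). \tag{3}$$

It has *exponent* $\theta$ if $\varphi(s)$ can be taken to be a multiple of $s^{1-\theta}$. We take $\theta\in[1/2,1[$, since a smaller exponent implies exponent $1/2$.

KL arguments give convergence of DCA-type methods to critical points [9,10]. For d-stationary points, the KL analysis in [8] needs a single active index at the accumulation points. Theorem 3.3 of [7] allows several, provided that every piece satisfies a Łojasiewicz inequality at every accumulation point. For a single piece, the relations between error bounds, exponent $1/2$ and linear decrease are studied in [11–13]. Randomized methods with almost sure d-stationarity guarantees appear in [3,7,14–16].

## 3 Preliminaries and Technical Lemmas

Assumption 1 gives $F_i(y)+\frac\sigma2\|y-x\|^2\le S_i(y;x)\le F_i(y)+\frac L2\|y-x\|^2$ for $x,y\in X$. Since $F\le F_i$ and $T^{(i)}(x)$ minimizes $S_i(\cdot\,;x)$, it follows that

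$$Q(T^{(i)}(x),x)\le S_i(y;x)\le F_i(y)+\frac L2\|y-x\|^2,\qquad\forall x,y\in X. \tag{4}$$

For $i\in\mathcal M_\varepsilon(x)$, the left-hand side may be replaced by $Q(x^+,x)$. The choice $y=x$, $i\in\mathcal M(x)$ then yields

$$F(x^+)+\frac\sigma2\|x^+-x\|^2\le F(x). \tag{5}$$

The first lemma compares an iteration with a proximal step on the nonconvex function $F$ itself. Fix $\zeta\ge F_{\inf}$. Let $\Lambda>0$ be a Lipschitz constant of all the differences $g_i-g_j$ on the compact set $X_\zeta$, and put

$$\rho_0:=\max\left\{L,\ \frac{2\Lambda^2(\zeta-F_{\inf})}{\varepsilon^2}\right\}. \tag{6}$$

In particular, $\rho_0=L$ when $\varepsilon=+\infty$.

**Lemma 3.1** *Let $x\in X_\zeta$ and $y\in X$.*

*(i) If $\|y-x\|\le\varepsilon/\Lambda$, then $F(x^+)\le F(y)+\frac L2\|y-x\|^2$.*

*(ii) In all cases, $F(x^+)\le F(y)+\frac{\rho_0}2\|y-x\|^2$.*

*Proof* If $F(y)>\zeta$, both claims follow from (5). So let $y\in X_\zeta$.

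(i) Take $j\in\mathcal M(y)$. Then
$$G(x)-g_j(x)\le G(y)-g_j(y)+\Lambda\|y-x\|\le\varepsilon.$$
Hence $j\in\mathcal M_\varepsilon(x)$, and (4) gives the claim because $F_j(y)=F(y)$.

(ii) By (i), we may assume $\|y-x\|>\varepsilon/\Lambda$. Then $F(y)+\frac{\rho_0}2\|y-x\|^2\ge F_{\inf}+(\zeta-F_{\inf})\ge F(x)\ge F(x^+)$. □

For $\rho>0$ and $x\in X$, let

$$\partial^\rho F(x):=\Big\{v:\ F(y)\ge F(x)+v^\top(y-x)-\frac\rho2\|y-x\|^2\ \ \forall y\in X\Big\}. \tag{7}$$

This is the *level proximal subdifferential* of Rockafellar [17] and Wang and Wang [18]. It increases with $\rho$ and is contained in $\partial F(x)$. Expanding the square shows that

$$y\in\operatorname*{argmin}_{X}\Big\{F+\frac\rho2\|\cdot-x\|^2\Big\}\quad\Longrightarrow\quad\rho(x-y)\in\partial^\rho F(y). \tag{8}$$

**Definition 3.1 (Level KL property)** The function $F$ has the *KL property at level $\rho$* at $\bar x$ if (3) holds with $\partial^\rho F(x)$ in place of $\partial F(x)$. Exponents are defined as before. Both $\varphi$ and $U$ may depend on $\rho$.

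The definition involves only $F$ and $X$. The ordinary KL property implies it at every level, with the same exponent. For $m=1$ and $\rho\ge L$ the two notions coincide, since then $\partial^\rho F=\partial F$. For $m\ge2$, the set $\partial^\rho F(x)$ can be empty close to a kink of $G$, and nothing is required at such points.

**Lemma 3.2** *Suppose that $F$ has the KL property at some level $\rho>\rho_0$ at $\bar x\in X_\zeta$. Then there are a desingularizing function $\psi$ and a neighborhood $V$ of $\bar x$ such that*

$$\psi'(r(x))\sqrt{F(x)-F(x^+)}\ge1\qquad\text{for all }x\in X_\zeta\cap V\text{ with }r(x)>0. \tag{9}$$

*If the exponent is $\theta$, then $\psi(s)$ can be taken to be a multiple of $s^{1-\theta}$. For some $c\in\,]0,1[$, the same points then satisfy*

$$F(x)-F(x^+)\ge c\,r(x)^{2\theta}. \tag{10}$$

*Proof* Let $\varphi,\eta,U$ be as in Definition 3.1. Choose $V$ so that, for each $x$ in question, $r(x)<\min\{\eta,1\}$ and the closed ball of radius $\sqrt{r(x)/\rho}$ around $x$ lies in $U$.

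Let $y$ minimize $F+\frac\rho2\|\cdot-x\|^2$ over $X$, and set $d:=\|y-x\|$. Then $\frac\rho2d^2\le F(x)-F(y)$. With $\gamma:=1-\rho_0/\rho>0$, Lemma 3.1(ii) gives

$$F(x)-F(x^+)\ge F(x)-F(y)-\frac{\rho_0}2d^2\ge\gamma\,(F(x)-F(y))\ge\frac{\gamma\rho}2d^2.$$

If $r(y)\le r(x)/2$, we obtain $F(x)-F(x^+)\ge\gamma r(x)/2$.

Otherwise $r(x)/2<r(y)\le r(x)$ and $d^2\le r(x)/\rho$, so $y\in U$. By (8), Definition 3.1 and the concavity of $\varphi$,
$$\rho d\ge\frac1{\varphi'(r(y))}\ge\frac1{\varphi'(r(x)/2)}.$$
Hence $F(x)-F(x^+)\ge\frac{\gamma}{2\rho}\,\varphi'(r(x)/2)^{-2}$.

In both cases (9) holds for $\psi(s):=C(\sqrt s+\varphi(s/2))$, with $C$ depending only on $\gamma$ and $\rho$. The statement on exponents follows because $s^{-1/2}\le s^{-\theta}$ on $]0,1]$. □

The next lemma goes in the opposite direction: a small element of $\partial^\rho F$ slows down every descent method.

**Lemma 3.3** *Let $0<\rho<\sigma'$, and let $x^0,\dots,x^N\in X$ satisfy*

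$$F(x^{k+1})+\frac{\sigma'}2\|x^{k+1}-x^k\|^2\le F(x^k),\qquad0\le k<N. \tag{11}$$

*Then, with $\omega:=\sqrt{\rho/\sigma'}$, every $v\in\partial^\rho F(x^0)$ satisfies*

$$F(x^0)-F(x^N)\le\frac{\|v\|^2}{2\rho(1-\omega)^{2N}}.$$

*Proof* Put $E_k:=\|x^k-x^0\|+\|v\|/\rho$. By (7),

$$F(x^0)-F(x^k)\le\|v\|\,\|x^k-x^0\|+\frac\rho2\|x^k-x^0\|^2\le\frac\rho2E_k^2. \tag{12}$$

The triangle inequality, (11) and (12) give
$$\frac{\sigma'}2(E_{k+1}-E_k)^2\le F(x^k)-F(x^{k+1})\le F(x^0)-F(x^{k+1})\le\frac\rho2E_{k+1}^2.$$
Thus $(1-\omega)E_{k+1}\le E_k$, and so $E_N\le(1-\omega)^{-N}\|v\|/\rho$. Substitute this in (12). □

The last lemma isolates the stationarity argument of [4, Theorem 5.2].

**Lemma 3.4** *Suppose that $z^j\to\bar x$ in $X$ and $F((z^j)^+)\ge F(\bar x)$ for all $j$. Then $\bar x$ is $A_{\varepsilon'}$-stationary for every $\varepsilon'\in\,]0,\varepsilon[$.*

*Proof* Let $i\in\mathcal M_{\varepsilon'}(\bar x)$ and $y\in X$. For large $j$ we have $i\in\mathcal M_\varepsilon(z^j)$, so (4) gives $F(\bar x)\le F((z^j)^+)\le S_i(y;z^j)$. Let $j\to\infty$. □

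## 4 Linear Convergence of ε-DCA

### 4.1 Convergence Rate Analysis

**Theorem 4.1** *Let $\{x^k\}$ be generated by Algorithm 1, and define $\rho_0$ by (6) with $\zeta=F(x^0)$. Suppose that $F$ has the KL property at one level $\rho>\rho_0$ at one accumulation point $\bar x$. Then the following hold.*

*(i) We have $\sum_k\|x^{k+1}-x^k\|<+\infty$ and $x^k\to\bar x$. The limit is $A_{\varepsilon'}$-stationary for every $\varepsilon'\in\,]0,\varepsilon[$, hence d-stationary.*

*(ii) If the exponent is $1/2$, then $F(x^k)\to F(\bar x)$ Q-linearly and $x^k\to\bar x$ R-linearly.*

*(iii) If the exponent is $\theta\in\,]1/2,1[$, then*
$$F(x^k)-F(\bar x)=O\big(k^{-1/(2\theta-1)}\big),\qquad\|x^k-\bar x\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof* By (5), the iterates stay in $X_\zeta$ and $r_k:=r(x^k)$ decreases to $0$. Lemma 3.4 gives the stationarity of $\bar x$. If some $r_k$ vanishes, then (5) makes the sequence constant from that index on, and all claims hold. So assume $r_k>0$ for all $k$.

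(i) We combine Lemma 3.2 with the trapping argument of Attouch and Bolte [19]. Whenever $x^k\in V$, inequalities (5) and (9) and the concavity of $\psi$ give

$$\sqrt{\sigma/2}\,\|x^{k+1}-x^k\|\le\sqrt{r_k-r_{k+1}}\le\psi'(r_k)(r_k-r_{k+1})\le\psi(r_k)-\psi(r_{k+1}). \tag{13}$$

Since $\bar x$ is an accumulation point, there is $k_0$ such that $V$ contains the closed ball around $\bar x$ of radius $\|x^{k_0}-\bar x\|+\sqrt{2/\sigma}\,\psi(r_{k_0})$. Summing (13) shows, by induction, that $x^k$ lies in this ball for all $k\ge k_0$. The sequence therefore has finite length and converges to $\bar x$, with

$$\|x^k-\bar x\|\le\sqrt{2/\sigma}\,\psi(r_k),\qquad k\ge k_0. \tag{14}$$

(ii) By (10), $r_{k+1}\le(1-c)r_k$ for $k\ge k_0$. By (14), $\|x^k-\bar x\|=O(\sqrt{r_k})$.

(iii) The convexity of $s\mapsto s^{1-2\theta}$ and (10) give, for $k\ge k_0$,

$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)c. \tag{15}$$

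Summation yields the first estimate, and (14) yields the second. □

### 4.2 Necessity of the Condition

We say that Algorithm 1 *contracts at $\bar x$* if there are $q\in\,]0,1[$ and a neighborhood $U$ of $\bar x$ such that $r(x^+)\le q\,r(x)$ for all $x\in X\cap U$ with $r(x)>0$. This is local Q-linear decrease, uniform in the starting point.

**Theorem 4.2** *Let $\bar x\in X$ and $\varepsilon\in\,]0,+\infty]$. The following are equivalent.*

*(i) At every level $\rho>0$, the function $F$ has the KL property with exponent $1/2$ at $\bar x$.*

*(ii) For every admissible decomposition of $F$, Algorithm 1 contracts at $\bar x$.*

*(iii) For every $\sigma'>0$ there is an integer $N$ with the following property. Each $x^0\in X$ close enough to $\bar x$ with $r(x^0)>0$ starts some sequence $x^0,\dots,x^N\in X$ that satisfies (11) and $r(x^N)\le r(x^0)/2$.*

*Proof* (i)⇒(ii). Fix a decomposition. Apply Lemma 3.2 with $\zeta=F(\bar x)+1$ and any $\rho>\rho_0$. Inequality (10) is the required contraction.

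(ii)⇒(iii). Take a decomposition with $\sigma\ge\sigma'$, with corresponding $q$ and $U$. Choose $N$ with $q^N\le1/2$ and run Algorithm 1 from $x^0$. Then (11) follows from (5).

Suppose that $r(x^N)>r(x^0)/2$. By (5), each of the $N$ steps has length at most $\sqrt{r(x^0)/\sigma}$. If $x^0$ is close enough to $\bar x$, all the points $x^0,\dots,x^N$ therefore lie in $U$, and $r$ is positive at each of them. Hence $r(x^N)\le q^Nr(x^0)\le r(x^0)/2$, a contradiction.

(iii)⇒(i). Given $\rho$, take $\sigma'=4\rho$. Let $x^0$ be close to $\bar x$ with $r(x^0)>0$, and let $v\in\partial^\rho F(x^0)$. Lemma 3.3 gives $r(x^0)/2\le4^N\|v\|^2/(2\rho)$, that is, $\|v\|^2\ge\rho\,4^{-N}r(x^0)$. □

**Remark 4.1** The sequences in (iii) may be produced by any means. Thus, if uniform linear convergence is achievable under every sufficient decrease requirement (11), then ε-DCA achieves it.

For a single decomposition, the proof shows that exponent $1/2$ at one level $\rho>\rho_0$ implies contraction. Lemma 3.3 with $N=1$ shows that contraction implies exponent $1/2$ at all levels $\rho<\sigma$. These converses concern uniform rates. They say nothing about an individual run that happens to be fast.

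### 4.3 An Explicit Factor

Under the ordinary KL property with exponent $1/2$, there is a contraction factor that does not involve $m$, $\sigma$ or $\varepsilon$. Consider the Polyak–Łojasiewicz (PL) inequality

$$\|v\|^2\ge2\mu\,r(x),\qquad\forall v\in\partial F(x), \tag{16}$$

where $\mu>0$. The proof below differentiates the Moreau envelope in its parameter, a device due to De Giorgi (see [20, Chapter 3]). A factor of the same type for exact proximal point sequences is given in [21, Corollary 1.7].

**Theorem 4.3** *If (16) holds for all $x\in X$ near $\bar x$, then*

$$r(x^+)\le\frac L{L+\mu}\,r(x) \tag{17}$$

*for all $x\in X$ near $\bar x$ with $r(x)>0$. If (16) holds on all of $X$ and $\varepsilon=+\infty$, then (17) holds for all $x\in X$ with $r(x)>0$.*

*Proof* Let $f:=\max\{r,0\}$, fix $x$ with $r(x)>0$, and set
$$e(\lambda):=\min_{y\in X}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}\le r(x),\qquad\lambda>0.$$
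For $\lambda\le1/L$, let $y$ be a minimizer and put $v:=(x-y)/\lambda$. Then $\|y-x\|^2\le2r(x)/L$. In the local case, we take $\zeta=F(\bar x)+1$ and $x$ so close to $\bar x$ that (16) holds at every such $y$ and Lemma 3.1(i) applies. In the global case, we take $\zeta=F(x)$ and need no restriction.

If $f(y)>0$, then $f=r$ near $y$, so $v\in\partial F(y)$ and $f(y)\le\|v\|^2/(2\mu)$. The last inequality is trivial if $f(y)=0$. Consequently,
$$\mu\,e(\lambda)=\mu f(y)+\mu\lambda\|v\|^2/2\le(1+\mu\lambda)\|v\|^2/2.$$

The function $e$ is finite and concave in $1/\lambda$, hence locally Lipschitz. The smooth function $\lambda'\mapsto f(y)+\|y-x\|^2/(2\lambda')$ touches $e$ from above at $\lambda$. So $e'(\lambda)=-\|v\|^2/2$ wherever the derivative exists.

It follows that $(1+\mu\lambda)e(\lambda)$ is nonincreasing on $]0,1/L]$. Letting $\lambda\downarrow0$ gives $(1+\mu/L)\,e(1/L)\le r(x)$. Finally, Lemma 3.1(i), applied to a minimizer for $\lambda=1/L$, gives $r(x^+)\le e(1/L)$. □

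For $X=\mathbb R$, $m=1$, $g_1(x)=Lx^2/2$ and $H(x)=(L+\mu)x^2/2$, the true factor is $(L/(L+\mu))^2$. The iteration count implied by (17) is therefore within a factor of two of the worst case.

## 5 The Number of Convex Subproblems

### 5.1 One Subproblem per Iteration

The following method is a version of the randomized scheme in [3].

> **Algorithm 2** (randomized ε-DCA)
>
> Choose $x^0\in X$ and $\varepsilon\in\,]0,+\infty]$. For $k=0,1,2,\dots$:
> 1. Toss an independent fair coin. On heads, let $i_k:=\min\mathcal M(x^k)$. On tails, draw $i_k$ uniformly from $\mathcal M_\varepsilon(x^k)$.
> 2. Compute $z:=T^{(i_k)}(x^k)$. Set $x^{k+1}:=z$ if $Q(z,x^k)\le F(x^k)$, and $x^{k+1}:=x^k$ otherwise.

Its rate can be bounded independently of $m$ when plain DCA steps also contract at the limit $\bar x$. By this we mean that, for some $q\in\,]0,1[$,

$$r(T^{(i)}(x))\le q\,r(x)\qquad\text{for all }x\in X\text{ near }\bar x\text{ with }r(x)>0\text{ and all }i\in\mathcal M(x). \tag{18}$$

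Section 6 shows that (A)–(C) imply (18).

**Theorem 5.1** *Let $\zeta=F(x^0)$, and let $\Sigma$ be the set of points of $X_\zeta$ that are $A_{\varepsilon'}$-stationary for all $\varepsilon'\in\,]0,\varepsilon[$. Suppose that, at each point of $\Sigma$, the function $F$ has the KL property with exponent $\theta$ at some level $\rho>\rho_0$. Then, almost surely, the iterates of Algorithm 2 have the following properties.*

*(i) They have finite length and converge to a point $\bar x\in\Sigma$.*

*(ii) If $\theta=1/2$, then $\{x^k\}$ and $\{F(x^k)\}$ converge R-linearly. If $\theta>1/2$, the estimates of Theorem 4.1(iii) hold.*

*(iii) If (18) holds at $\bar x$, then $\limsup_k\,(F(x^k)-F(\bar x))^{1/k}\le\sqrt q$.*

*Proof* Call step $k$ *good* if $i_k$ is the smallest index minimizing $Q(T^{(i)}(x^k),x^k)$ over $\mathcal M_\varepsilon(x^k)$. A good step is accepted by (5), and then $x^{k+1}=(x^k)^+$. Given the past, a step is good with probability at least $1/(2m)$.

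Let $n_k$ be the number of good steps before $k$. By the strong law for bounded martingale differences, almost surely $\liminf_kn_k/k\ge1/(2m)$ and the frequency of heads tends to $1/2$. Fix such a realization.

Every step satisfies $Q(x^{k+1},x^k)\le F(x^k)$. Hence $F(x^k)$ decreases to some $F^*$, and $r_k:=F(x^k)-F^*$ satisfies

$$\frac\sigma2\|x^{k+1}-x^k\|^2\le r_k-r_{k+1}. \tag{19}$$

Let $\mathcal L$ be the set of accumulation points of the subsequence $\{x^k:k\text{ good}\}$. It is nonempty and compact, $F=F^*$ on it, and $\mathcal L\subseteq\Sigma$ by Lemma 3.4. If some $r_k$ vanishes, the sequence is eventually constant and we are done.

Otherwise, cover $\mathcal L$ by finitely many open neighborhoods from Lemma 3.2. We obtain $c\in\,]0,1[$ such that $r_k-r_{k+1}\ge c\,r_k^{2\theta}$ for all large good $k$.

If $\theta=1/2$, then $r_k=O((1-c)^{n_k})$. By (19), the step lengths also decay geometrically.

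If $\theta>1/2$, summing (15) over the good steps gives $r_k=O(k^{-1/(2\theta-1)})$. By (19) and the Cauchy–Schwarz inequality,
$$\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|\le\sqrt{2kr_k/\sigma}=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$
Adding these bounds for $k,2k,4k,\dots$ gives the same estimate for the whole tail.

In both cases the sequence converges, and its limit is the only point of $\mathcal L$. This proves (i) and (ii).

On heads, the step is accepted by (4) with $y=x^k$. For large $k$ it then satisfies $r_{k+1}\le qr_k$ by (18). Since heads have frequency $1/2$, (iii) follows. □

### 5.2 Matching Upper and Lower Bounds

Let $\mathcal P(m,\kappa)$ be the class of problems (1), in any dimension, that have $m$ pieces, satisfy Assumption 1, and satisfy (16) on all of $X$ with $\bar x$ a global minimizer and $L/\mu=\kappa$.

A *DCA-type method* is given $x^0$ and the functions $H,g_1,\dots,g_m$, but it sees $X$ only through *calls*. In a call, it selects an index $i$ and a point $x$ in the affine hull of $x^0$ and the earlier answers, at which $g_i$ is differentiable. It then receives $T^{(i)}(x)$. The selections may be adaptive and random. This model includes both algorithms above, and it permits extrapolation and any rule for screening the indices.

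The method *reaches accuracy $\delta$* when that affine hull contains a point $x\in X$ with $F(x)-F_{\inf}\le\delta\,(F(x^0)-F_{\inf})$.

Our lower bound uses a chain construction in the manner of Nesterov [22]. For smooth unconstrained PL functions, the bound $\Omega(\kappa\ln(1/\delta))$ is due to Yue, Fang and Lin [23]. The point here is the additional factor $m$, which persists although all the pieces are known to the method.

**Theorem 5.2** *There are absolute constants $c_0,\kappa_0>0$ such that the following hold for all $m\ge1$, $\kappa\ge\kappa_0$ and $\delta\in\,]0,1/4]$.*

*(i) On every problem in $\mathcal P(m,\kappa)$, Algorithm 1 with $\varepsilon=+\infty$ reaches accuracy $\delta$ within $m\lceil(1+\kappa)\ln(1/\delta)\rceil$ calls.*

*(ii) For every DCA-type method, there are a problem in $\mathcal P(m,\kappa)$ and a starting point for which the expected number of calls needed to reach accuracy $\delta$ is at least $c_0\,m\kappa\ln(1/\delta)$.*

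*Proof* Assertion (i) follows from Theorem 4.3 and $\kappa/(1+\kappa)\le e^{-1/(1+\kappa)}$. We prove (ii) in four steps.

*Step 1: the instances.* Let $K\ge2$, to be fixed below, and put $w:=1-1/K$. Let $p\ge1$ be the largest integer with $w^p\ge2\delta$. Set $N:=2p$ and $a_k:=w^{(k-1)/2}$ for $1\le k\le N$.

Write $x\in\mathbb R^{Nm}$ as $(x_1,\dots,x_N)$, with blocks $x_k=(x_{k,1},\dots,x_{k,m})$. Fix $\alpha,\beta\in C_c^\infty(\mathbb R)$ with $\alpha(t)=t$ and $\beta(t)=t(1-t)$ on $[0,1]$. Define
$$b_i(x):=\sum_{k=1}^Na_k^2\,\alpha\Big(\frac{\|x_{k-1}\|^2}{a_{k-1}^2}\Big)\,\beta\Big(\frac{x_{k,i}}{a_k}\Big),$$
where the factor $\alpha(\cdot)$ is read as $1$ for $k=1$.

The Hessian of $(u,t)\mapsto\alpha(\|u\|^2)\beta(t)$ is bounded in norm independently of $m$. Moreover, $a_k\le a_{k-1}$, and each block occurs in at most two terms. Hence $\|\nabla^2b_i\|\le C_0$ everywhere, for an absolute constant $C_0\ge2$. Put
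$$H(x):=\sum_{k=1}^Na_k^2+\frac{C_0}2\|x\|^2,\qquad g_i(x):=\Big(\frac{C_0}2+1\Big)\|x\|^2+b_i(x),\qquad x^0:=0.$$
Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. For $j=(j_1,\dots,j_N)\in\{1,\dots,m\}^N$, define
$$X^j:=\{x:\ x_k=a_kt_ke_{j_k}\text{ for all }k,\ \ 1\ge t_1\ge\dots\ge t_N\ge0\}.$$
With $X=X^j$, Assumption 1 holds for $\sigma=2$ and $L=2C_0+2$. On $X^j$, with $t_0:=1$, we have
$$b_i=\sum_{k:\,j_k=i}a_k^2\,t_{k-1}^2\,t_k(1-t_k),\qquad F_i=\sum_ka_k^2(1-t_k^2)-b_i.$$
Therefore

$$\sum_ka_k^2(1-t_k)\le F\le\sum_ka_k^2(1-t_k^2), \tag{20}$$

and $F_{\inf}=0$.

*Step 2: the PL inequality.* Let $x\in X^j$ with $F(x)>0$, and let $k$ be the first index with $t_k<1$. By (20), $F(x)\le Ka_k^2$.

Let $v$ be a Fréchet subgradient of $F+\iota_{X^j}$ at $x$. Then $v^\top d\le\nabla F_i(x)^\top d$ for every $i\in\mathcal M(x)$ and every feasible direction $d$. Put $R:=(\sum_{l\ge k}a_l^2t_l^2)^{1/2}$.

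Suppose first that $R\ge a_k/2$. Multiplying all $t_l$, $l\ge k$, by $1+s$ is feasible for small $s>0$, and defines a direction $d$ with $\|d\|=R$. Along $d$, the derivative of $\|x\|^2$ is $2R^2$. For $l\ge k$, the factor $t_{l-1}^2t_l$ does not decrease, so the derivative of $t_{l-1}^2t_l(1-t_l)$ is at least $-t_l^2$. Thus $\nabla F_i(x)^\top d\le-R^2$ for every $i$, and $\|v\|\ge R\ge a_k/2$.

Suppose next that $R<a_k/2$, so that $t_k<1/2$. For $i\ne j_k$,
$$b_i\le\sum_{l>k}a_l^2t_{l-1}^2t_l\le t_kR^2\le a_k^2t_k(1-t_k)\le b_{j_k}.$$
Hence $j_k\in\mathcal M(x)$. Increasing $t_k$ alone defines a feasible direction $d$ with $\|d\|=a_k$ and
$$\nabla F_{j_k}(x)^\top d\le-2a_k^2t_k-a_k^2(1-2t_k)=-a_k^2.$$
So $\|v\|\ge a_k$.

In both cases $\|v\|^2\ge F(x)/(4K)$, and this inequality passes to limiting subgradients. Thus (16) holds with $\mu=1/(8K)$. We now fix $K:=\kappa/(8L)$ and $\kappa_0:=16L$. All the instances then belong to $\mathcal P(m,\kappa)$.

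*Step 3: what a call reveals.* Let $W_k$ be the subspace of vectors whose blocks after the $k$-th vanish, with $W_0=\{0\}$. The point $T^{(i)}(x)$ is the projection of $u:=\nabla g_i(x)/C_0$ onto $X^j$. Its coordinates $t_l$ minimize $\sum_l(a_lt_l-u_{l,j_l})^2$ subject to $1\ge t_1\ge\dots\ge t_N\ge0$.

If $x\in W_{k-1}$, the formula for $b_i$ shows that $u_l=0$ for $l>k$ and that $u_k$ is a multiple of $e_i$. Setting a tail of $(t_l)$ to zero preserves the constraints. This gives two cases:

- If $i\ne j_k$, the answer lies in $W_{k-1}$ and is determined by $x,i,j_1,\dots,j_{k-1}$.
- If $i=j_k$, the answer lies in $W_k$ and is determined by $x,i,j_1,\dots,j_k$.

*Step 4: counting.* Draw $j$ uniformly at random. Divide the calls into consecutive stages, where stage $k$ ends with its first call having $i=j_k$. If one of the first $p+1$ stages fails to end with positive probability, their total expected length is infinite, and the estimate below is trivial.

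By Step 3 and induction, all points queried in stage $k$ lie in $W_{k-1}$. Condition on $j_1,\dots,j_{k-1}$ and on the random seed of the method. Then $j_k$ is uniform, and the indices tried in stage $k$ follow a fixed list until $j_k$ is hit. The expected length of the stage is therefore at least $(m+1)/2$.

Before stage $p+1$ ends, all answers lie in $W_p$. For $x\in X^j\cap W_p$, inequality (20) gives
$$\frac{F(x)}{F(x^0)}\ge\frac{w^p-w^{2p}}{1-w^{2p}}=\frac{w^p}{1+w^p}>\delta.$$
So $p+1$ complete stages are needed. By the choice of $p$,
$$p+1>\frac{\ln(1/(2\delta))}{\ln(1/w)}\ge(K-1)\ln\frac1{2\delta}\ge\frac K4\ln\frac1\delta.$$
The expected number of calls, averaged over $j$, is thus at least $\frac18mK\ln(1/\delta)$. Some $j$ attains this bound, which proves (ii) with $c_0=1/(64L)$. □

## 6 Discussion of the Key Assumption

We first show that the earlier hypotheses are special cases of ours. Part (i) below is the minimum rule of Li and Pong [11], and part (ii) adapts their passage from error bounds to exponent $1/2$.

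**Proposition 6.1** *Let $\bar x\in X$.*

*(i) If every $F_i$, $i\in\mathcal M(\bar x)$, has the KL property at $\bar x$ (with exponent $\theta$), then so does $F$. If $\theta=1/2$, then (18) holds as well.*

*(ii) Suppose that there is $\tau>0$ such that, for all $x\in X$ near $\bar x$ and all $i\in\mathcal M(x)$, some $z\in X$ satisfies*

$$F_i(z)\le F(\bar x),\qquad\|x-z\|\le\tau\|x-T^{(i)}(x)\|. \tag{21}$$

*Then $F$ has the KL property with exponent $1/2$ at $\bar x$, and (18) holds.*

*(iii) Let $\bar x$ be d-stationary. The hypothesis of (ii) follows from (A), (B) and the inequality in (C) near $\bar x$. It also follows from (A) and the separation of the values of $F_i$ on all of $\Omega^{(i)}$, for $i\in\mathcal M(\bar x)$.*

*Proof* For $x$ near $\bar x$ we have $\mathcal M(x)\subseteq\mathcal M(\bar x)$. By continuity, it suffices to verify (3) for Fréchet subgradients $v$ of $F+\iota_X$. Let $i\in\mathcal M(x)$. Since $F_i\ge F$ with equality at $x$, such a $v$ is also a Fréchet subgradient of $F_i+\iota_X$ at $x$. Moreover, $r(x)=F_i(x)-F_i(\bar x)$.

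(i) By these observations, the sum of the desingularizing functions of the pieces active at $\bar x$ works for $F$. If $\theta=1/2$, apply Theorem 4.3 to each single piece $F_i$ and use $F\le F_i$ to obtain (18).

(ii) Put $T:=T^{(i)}(x)$. We have $v+\nabla g_i(x)\in\partial(H+\iota_X)(x)$ and $\nabla g_i(x)\in\partial(H+\iota_X)(T)$. Strong monotonicity gives $\sigma\|x-T\|\le\|v\|$. The first inclusion also gives
$$F_i(z)\ge F(x)+v^\top(z-x)-\frac L2\|z-x\|^2.$$
Combining these with (21), we get
$$r(x)\le\Big(\frac\tau\sigma+\frac{L\tau^2}{2\sigma^2}\Big)\|v\|^2.$$
Next, (4) with $y=z$ and with $y=x$ yields
$$r(T)\le\frac{L\tau^2}2\|x-T\|^2\le\frac{L\tau^2}\sigma\,(r(x)-r(T)).$$
This is (18) with $q=L\tau^2/(\sigma+L\tau^2)$.

(iii) For $i\in\mathcal M(\bar x)$ we have $\bar x\in\Omega^{(i)}\cap\mathcal D^{(i)}$. The map $T^{(i)}$ is $(L/\sigma)$-Lipschitz, so the residual is small near $\bar x$ and (A) applies there.

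Let $z$ be a point of $\Omega^{(i)}\cap\mathcal D^{(i)}$ nearest to $x$. Conditions (C) and (A) give the second inequality in (21). Since $\|z-\bar x\|\le2\|x-\bar x\|$, condition (B) gives $F_i(z)=F(z)=F(\bar x)$ for $x$ near $\bar x$.

Under the alternative hypothesis, argue in the same way with a nearest point of $\Omega^{(i)}$. □

In particular, Theorem 4.1 contains the linear convergence of the iterates and values proved in [4, Theorem 5.3], and it makes the convergence of the values Q-linear.

### 6.1 Linear Convergence beyond the KL Property

In both examples below, $X=[-1,1]^n$, $\bar x=0$ and $F=\min\{F_1,F_2\}$. An admissible decomposition is obtained by taking $H=c\|\cdot\|^2/2$ with $c$ large, and $g_i=H-F_i$ on $[-2,2]^n$, extended by $+\infty$. At an interior point of $X$, any $v\in\partial^\rho F(x)$ equals $\nabla F_i(x)$ for every active $i$.

**Example 6.1 (No KL inequality holds)** Let $n=1$, $t:=4\ln|x|$, and
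$$F_1(x):=x^2\big(1+\tfrac12\sin t\big),\quad F_1(0):=0,\qquad F_2(x):=\tfrac35x^2+x^4.$$
For $x\ne0$,
$$F_1'(x)=x(2+\sin t+2\cos t),\qquad F_1''(x)=2-7\sin t+6\cos t.$$
So $F_1'$ is Lipschitz. The factor $2+\sin t+2\cos t$ vanishes exactly when $(\sin t,\cos t)$ is $(0,-1)$ or $(-\frac45,-\frac35)$.

In the second case, $F_1(x)=\frac35x^2<F_2(x)$ and $F_1''(x)=4$. Thus $F$ has strict local minimizers with positive values that accumulate at $0$. Neither $F$ nor $F_1$ has the KL property at $0$, and (B) fails.

Nevertheless, $F$ has exponent $1/2$ at every level. Suppose that this fails at level $\rho$. Since $x^2/2\le F(x)\le2x^2$ on $X$, there are nonzero $x_j\to0$ and $v_j\in\partial^\rho F(x_j)$ with $v_j/x_j\to0$.

As $F_2'(x)/x\ge6/5$, only $F_1$ is active at $x_j$ for large $j$. Every limit point of $(\sin t_j,\cos t_j)$ is then one of the two zeros above, and the activity of $F_1$ excludes the first. Hence $F(x_j)/x_j^2\to3/5$.

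Now insert $y=(1-s)x_j$ in (7), use $F(y)\le F_2(y)$, divide by $x_j^2$, and let $j\to\infty$. We obtain
$$\tfrac35(1-s)^2\ge\tfrac35-\tfrac\rho2s^2,$$
which is false for small $s>0$.

By Theorem 4.2 and the bound $F(x)\ge x^2/2$, Algorithm 1 converges linearly to $0$ from all sufficiently close starting points, for every admissible decomposition and every $\varepsilon$. Plain DCA, started at any of the local minimizers above, never moves.

**Example 6.2 (Polynomial data)** Let $n=2$, $x=(u,w)$, and
$$F_1(x):=u^4+w^2,\qquad F_2(x):=(w-u^2-u^4)^2.$$
At $(u,0)$ with $0<|u|<1$, only $F_1$ is active and $\|\nabla F\|=4F^{3/4}$. So neither $F$ nor $F_1$ has a KL exponent below $3/4$ at the origin. By Proposition 6.1, conditions (A)–(C) cannot all hold.

Again $F$ has exponent $1/2$ at every level. Otherwise, for some $\rho$, there are $x_j=(u_j,w_j)\to0$ with $F(x_j)>0$ and $v_j\in\partial^\rho F(x_j)$ such that $\|v_j\|^2/F(x_j)\to0$.

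Since $\|\nabla F_2\|^2\ge4F_2$, only $F_1$ is active for large $j$. Thus $v_j=(4u_j^3,2w_j)$, which forces $u_j\ne0$ and $w_j/u_j^2\to0$.

Insert $y=(u_j,w_j+su_j^2)$ in (7), use $F(y)\le F_2(y)$, and divide by $u_j^4$. In the limit, $(1-s)^2\ge1-\rho s^2/2$, which is false for small $s>0$. Hence Algorithm 1 contracts at the origin for every admissible decomposition.

## 7 Conclusions

Uniform local linear convergence of ε-DCA, over all admissible decompositions, is equivalent to the KL property with exponent $1/2$ at every level. This condition depends only on the objective and the feasible set. It is strictly weaker than the earlier piecewise assumptions and than ordinary KL exponent $1/2$. It also gives almost sure linear convergence with one subproblem per iteration.

Under a global PL inequality, solving all $m$ subproblems at each step is worst-case optimal among DCA-type methods, up to an absolute constant. Our lower bound does not cover methods that may solve arbitrary convex programs over $X$, and we leave their complexity open.
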